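\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Claim,sibling=thm]{clm}
\declaretheorem[name=Corollary,sibling=thm]{cor}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\B{{\mathbb B}}
\def\F{{\mathbb F}}
\def\cP{{\mathcal P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\round}{round}

\title{Single-Neuron Convex Relaxations Lose a Factor of the Dimension\\ in Certified Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be robust even though a verifier fails to prove it. Certified training responds by looking for another network that the verifier accepts. We determine how much $\ell_\infty$ radius this can cost, at any fixed depth, for single-neuron convex relaxations such as CROWN and the triangle linear program. We give a distribution on $[-1,1]^d$ on which a ReLU network of constant depth and polynomial size is robust at radius $\Omega(1/\log d)$. We then prove that no ReLU network of depth $L$, with at most $m$ units and weights at most $m$, has certified accuracy $51\%$ beyond radius $(L\log m)^{O(L)}/d$. The bound is unconditional, and it holds even if each neuron is convexified exactly and jointly with all earlier layers. It matches, up to logarithms, the radius that interval arithmetic can always attain. In the worst case, therefore, the whole family of relaxations loses a factor of $d$, whereas randomized smoothing loses only $\sqrt d$.
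\end{abstract}

\section{Introduction}
When a wrong prediction is costly, we want a proof that small changes to the input cannot alter the output of a neural network. Most scalable deterministic proofs of this kind come from \emph{single-neuron convex relaxations}, which go through the network layer by layer and replace each ReLU by convex constraints. Examples are interval bound propagation (IBP) \citep{gowal2018}, zonotopes \citep{singh2018}, CROWN \citep{zhang2018}, and the triangle linear program \citep{wong2018,salman2019}. These relaxations can be very loose on a given network. The learner, however, is free to pick a different network that is easier to verify.

This leads to a question about representation. \emph{Suppose that a small network is robust at $\ell_\infty$ radius $r$ on a distribution over $\R^d$. At what radius must some small network be certifiable?}

If size is ignored, essentially no radius is lost \citep{baader2020,wang2022}, but the networks in these results are exponentially large. \citet{wang2022} single out the existence of an efficient construction as a key open problem, and show that finding one is computationally hard. Their result does not say whether small certifiable networks exist, nor what happens if we settle for a smaller radius. A natural benchmark for the latter is randomized smoothing \citep{cohen2019}, which turns any classifier that is robust at radius $r$ into one with a probabilistic certificate at radius about $r/\sqrt d$.

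We answer the question for networks of fixed or slowly growing depth. The easy direction is that radius $r/(20d)$ is always attainable: a majority vote over shifted roundings of the input is certified there by IBP, with four additional layers and polynomial size.

One might expect linear programming to do much better than IBP, since it tracks cancellations between neurons. Our main result is that in the worst case it does not. We construct a distribution with a polynomial-size, constant-depth network that is robust at radius $\Omega(1/\log d)$. On this distribution, a network of depth $L$ and size $m$ can have nontrivial certified accuracy only at radii
\[
\delta\le \frac{(L\log m)^{O(L)}}{d}.
\]
Here size bounds both the number of units and the magnitude of the weights. So for quasi-polynomial size and $L=o(\log d/\log\log d)$, the loss is $d^{1-o(1)}$. For fixed $L$ and $\kappa>0$, reaching radius $d^{-1+\kappa}$ requires size $\exp(d^{\Omega(\kappa/L)})$.

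The proof has two parts. First, we inscribe a zonotope in the feasible set of the verifier, with parameters that are Lipschitz functions of the input. If the input is certified, then these parameters reveal its label. Second, we show that Lipschitz parameters can be replaced by low-degree polynomials in the signs of the input, while keeping every inequality that made the zonotope feasible. In our distribution, low-degree polynomials cannot see the label. The exponent $1$ comes from the fact that an $\ell_\infty$-Lipschitz function has a gradient bounded in $\ell_1$. This makes degree about $1/\delta$ sufficient, where a Euclidean argument would need $1/\delta^2$.

Our results are as follows.

\textbf{Optimal loss for single-neuron relaxations.} At each sufficiently large fixed depth, the worst-case ratio between the robust radius and the certifiable radius of polynomial-size networks is $d$, up to polylogarithmic factors. The upper bound uses only IBP. The lower bound holds for the tightest forward single-neuron relaxation, and needs no complexity assumption.

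\textbf{Separation from randomized smoothing.} On the same distribution, smoothing certifies radius $\tilde\Omega(d^{-1/2})$. Any fixed-depth network that matches this radius with a single-neuron certificate has size $\exp(d^{\Omega(1)})$.

\textbf{A transfer theorem for bounded independence.} We show that polynomial inequalities among Lipschitz functions remain true for their low-degree approximations, with overwhelming probability, when the signs of the input have only bounded independence.

\section{Related Work}
\textbf{The convex barrier.} \citet{salman2019} observed experimentally that the optimal triangle relaxation leaves a large gap on trained networks. Tighter single-neuron constraints were given by \citet{anderson2020} and \citet{tjandraatmadja2020}, and our lower bound covers them. \citet{mirman2021}, \citet{baader2024} and \citet{mao2026} prove that interval, single-neuron and multi-neuron relaxations, respectively, cannot always give exact bounds. In our problem the new network may compute any function, may fail on almost half of the data, and may use a far smaller radius.

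\textbf{Dependence on the dimension.} \citet{zhang2022} prove a bound of $1/(2d)$ on the radius certified by the margin of a network with norm-bounded layers and entrywise Lipschitz activations. Their datasets are Boolean, and IBP can certify Boolean data at constant radius by first thresholding the inputs. For randomized smoothing, \citet{blum2020} identify a barrier at $d^{-1/2}$.

\textbf{Techniques.} Our distribution is the secret-sharing scheme of \citet{shamir1979}. \citet{holmgren2021} used Reed--Solomon codes in a similar way, to obtain noise-tolerant problems that are easy but look random to low-degree polynomials. Codes and bounded independence also underlie recent lower bounds for monotone circuits \citep{cavalar2025} and for linear and semidefinite formulations \citep{formulations2026}. Moving a polynomial approximation from the uniform distribution to a $k$-wise uniform one is the strategy of \citet{braverman2010}, and bounding Fourier tails by random restrictions goes back to \citet{lmn1993}. Our upper bound is a simple use of shifted quantization, which \citet{levine2021} applied to deterministic certification.

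\section{Preliminaries}
Inputs lie in $[-1,1]^d$ with $d\ge2$, and labels lie in $\{-1,+1\}$. We write $t_+=\max(t,0)$, and $\B(x,r)$ for the closed $\ell_\infty$ ball in $\R^d$. Lipschitz constants refer to the $\ell_\infty$ norm.

\textbf{Networks.} A network of \emph{depth} $L\ge1$ has $d$ input units in layer $0$, hidden units in layers $1,\dots,L$, and one output unit $o$ in layer $L+1$. The layer of unit $j$ is $\ell_j$. An input unit has value $a_i=x_i$. Every other unit computes
\[
z_j=b_j+\sum_{i:\,\ell_i<\ell_j}A_{ji}a_i .
\]
A hidden unit has value $a_j=(z_j)_+$, and the network outputs $f(x)=z_o$. Skip connections are allowed. The network has \emph{size} $m$ if it has at most $m$ units, inputs included, and all weights and biases lie in $[-m,m]$.

\textbf{Robustness.} A network is \emph{robust} at $(x,y)$ with radius $r$ if $yf(x')\ge1$ for all $x'\in\B(x,r)$. The margin $1$ is a normalization: a margin of $1/m$ becomes $1$ at the cost of squaring the size. Our lower bound depends only on $\log m$.

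\textbf{Certification.} Fix $x$ and a radius $\delta\in(0,1]$. We define convex sets $\cP_\ell$ of possible values of the units in layers $0,\dots,\ell$. Let $\cP_0=\B(x,\delta)$. The set $\cP_\ell$ consists of the vectors $(p,(a_j)_{\ell_j=\ell})$ such that $p\in\cP_{\ell-1}$ and, for every $j$ in layer $\ell$,
\begin{equation}\label{eq:relax}
(p,a_j)\in\conv\big\{(p',z_j(p')_+):p'\in\cP_{\ell-1}\big\}.
\end{equation}
The network is \emph{certified} at $(x,y)$ with radius $\delta$ if $yz_o\ge1$ on $\cP_L$. Its \emph{certified accuracy} is the probability of this event. Each single-neuron method mentioned above imposes convex constraints that involve one new value $a_j$ at a time and are valid over the previous relaxation. By induction its feasible set contains $\cP_\ell$, so whatever it certifies is certified in our sense. In particular this holds for IBP, which keeps one interval per unit and updates it by interval arithmetic.

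\textbf{Bounded independence.} Write $x_i=\sigma_i\tau_i$, with signs $\sigma\in\{-1,1\}^d$ and magnitudes $\tau\in[0,1]^d$. For $k\le d$, a distribution on $[-1,1]^d$ is \emph{$k$-uniform} if $\tau$ is uniform and independent of $\sigma$, and every $k$ of the signs are independent and unbiased. A labeled distribution is $k$-uniform if the labels are equally likely and both class-conditional distributions are $k$-uniform. The uniform distribution on $[-1,1]^d$ is denoted $U$.

\section{Robustness Implies Certification at a Smaller Radius}\label{sec:upper}
If the input is rounded to a grid and the whole ball lies in one cell, then IBP evaluates the rest of the network exactly. No single grid works for all inputs. Algorithm~\ref{alg:vote} therefore uses $3d$ shifted grids. When the radius is small, each coordinate can spoil only one of them, and the remaining $2d$ win the vote. The proof is in Section~\ref{apx:upper}.

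\begin{algorithm}[ht]
\caption{Vote over shifted roundings}\label{alg:vote}
\begin{algorithmic}
\STATE \textbf{input:} network $f$, radius $r\in(0,1]$
\FOR{$n=1,\dots,3d$}
\STATE $\round_n\leftarrow$ coordinatewise ReLU staircase with values in $\frac{nr}{3d}+r\mathbb Z$
\STATE $f_n\leftarrow f\circ\round_n$, clipped to $[-1,1]$
\ENDFOR
\STATE \textbf{return} $f_1+\dots+f_{3d}$
\end{algorithmic}
\end{algorithm}

\begin{restatable}{thm}{upperBound}\label{thm:upper}
Let $f$ have depth $L$ and size $m$, and let $r\in(0,1]$. There is a network of depth $L+4$ and size $\mathrm{poly}(m,1/r)$ that IBP certifies with radius $r/(20d)$ at every $(x,y)$ at which $f$ is robust with radius $r$.
\end{restatable}

\section{The Loss Is Unavoidable}\label{sec:lower}
We now show that the factor $d$ in Theorem~\ref{thm:upper} remains when IBP is replaced by \eqref{eq:relax} and the construction is replaced by an arbitrary one. Section~\ref{sub:main} states the results. Sections~\ref{sub:zonotope} and~\ref{sub:transfer} present the two parts of the argument.

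\subsection{The data and the lower bound}\label{sub:main}
We secret-share the label among the signs of the input, and give each coordinate a random magnitude. An adversary can change a sign only if its magnitude is small. A network can ignore all coordinates that look small and recover the label from the others. The details are in Section~\ref{apx:data}.

\begin{restatable}{thm}{hardData}\label{thm:data}
For every large $d$ there are a $k$-uniform labeled distribution $\mathcal D$, with $k\ge d/(8\log_2d)$, and a network of depth $7$ and size $\mathrm{poly}(d)$ that is robust with radius $1/(12\log_2d)$ with probability $1-e^{-\Omega(d/\log d)}$ under $\mathcal D$.
\end{restatable}

The lower bound uses nothing about $\mathcal D$ except that it is $k$-uniform.

\begin{restatable}[main theorem]{thm}{mainBound}\label{thm:main}
There is an absolute constant $C$ such that the following holds. On every $k$-uniform labeled distribution, every network of depth $L$ and size $m$ has certified accuracy at most $\frac12+\frac{C}{\log d}$ at every radius $\delta\in(0,1]$ with
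\[
\delta\ge (L\log m)^{CL}\,\frac{d}{k^2}.
\]
\end{restatable}

\begin{restatable}{cor}{summaryCor}\label{cor:summary}
For large $d$, the distribution $\mathcal D$ has the following properties.
\begin{enumerate}
\item[(i)] A network of depth $11$ and polynomial size has IBP-certified accuracy $1-o(1)$ at radius $\Omega(1/(d\log d))$.
\item[(ii)] If a network of depth $L$ and size $m$ has certified accuracy at least $0.51$ at radius $\delta$, then $\delta\le(L\log m)^{O(L)}/d$.
\item[(iii)] Gaussian smoothing of the network in Theorem~\ref{thm:data} certifies a $1-o(1)$ fraction of the data at radius $\Omega(d^{-1/2}\log^{-3/2}d)$.
\end{enumerate}
\end{restatable}

Both statements are proved in Section~\ref{apx:main}.

\subsection{A zonotope inside the relaxation}\label{sub:zonotope}
Zonotopes are normally used to enclose the reachable values of a network. We use one in the opposite direction, as a simple set of points that the verifier fails to exclude. Fix the network and $\delta$, and put
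\[
M=(6m)^{2L+2},\qquad K=\lceil(2L+4)\ln M\rceil,\qquad \theta=K^{-3},\qquad \epsilon_\ell=M^{2(\ell-L-2)}.
\]
Then $\max(L,\ln d)\le K=O(L^2\log m)$. From now on $d$, and hence $K$, exceeds a large absolute constant.

A \emph{setting} assigns two real numbers $v_j,s_j$ to every non-input unit. It determines
\[
w_j=e^{s_j},\qquad \rho_j=w_j\cosh v_j,\qquad \alpha_j=\frac1{1+e^{-Kv_j}},\qquad \gamma_j=\alpha_j(1-\alpha_j),\qquad g_j=\gamma_j\rho_j .
\]
For input units let $g_i=\delta$. Informally, $w_j$ is the scale of the verifier's uncertainty about $z_j$, and $v_j$ is the position of $z_j$ relative to the kink on that scale.

The \emph{linear model} at $x$ has one variable $\xi_i$ per input or hidden unit. It keeps the weights of the network, but uses
\begin{equation}\label{eq:model}
a_i=x_i+g_i\xi_i\quad\text{for inputs},\qquad\qquad a_j=\alpha_jz_j+g_j(5+\xi_j)\quad\text{for hidden units}.
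\end{equation}
Each $z_j$ is then affine in $\xi$. We write
\[
z_j=\bar z_j+\sum_i c_{ji}g_i\xi_i,\qquad\qquad W_j=\sum_i\theta^{\ell_j-1-\ell_i}|c_{ji}|g_i ,
\]
where $c_{ji}$ is the sum, over paths from $i$ to $j$, of the product of the weights on the path and the slopes $\alpha_u$ of its interior units. Let $\Xi_\ell$ be the box of vectors $(\xi_i)_{\ell_i\le\ell}$ with $|\xi_i|\le\theta^{\ell-\ell_i}$. The range of $z_j$ is $\bar z_j\pm W_j$ on $\Xi_{\ell_j-1}$, and it is $\bar z_j\pm\theta W_j$ on $\Xi_{\ell_j}$.

The setting is \emph{consistent} at $x$ if every non-input unit satisfies
\begin{equation}\label{eq:consistent}
\frac1{16}\le\frac{\epsilon_{\ell_j}+W_j/K}{w_j}\le16
\qquad\text{and}\qquad
\Big|\frac{\bar z_j}{\rho_j}-\tanh v_j\Big|\le\frac1{4K}.
\end{equation}
For a consistent setting, the image of $\Xi_L$ under the linear model lies in $\cP_L$ after a tiny correction. This has the following consequence.

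\begin{restatable}{clm}{feasibleClaim}\label{clm:feasible}
If a setting is consistent at $x$ and the network is certified at $(x,y)$ with radius $\delta$, then $y\tanh v_o\ge1-1/K$.
\end{restatable}

The numbers $\bar z_j$ and $W_j$ depend only on earlier layers. So each $x$ has a unique \emph{exact} setting, defined layer by layer by
\[
w_j=\epsilon_{\ell_j}+W_j/K,\qquad\qquad \sinh v_j=\bar z_j/w_j .
\]
To handle the absolute values in $W_j$, we need a slowly varying upper bound on $|c_{ji}|$. Let $\Gamma$ be the diagonal matrix with entries $\gamma_u$ on hidden units and $0$ elsewhere. With $|c|$ taken entrywise, define
\[
H=|c|+|c|\Gamma|c|+|c|\Gamma|c|\Gamma|c|+\cdots,\qquad\qquad h_{ji}=\ln(H_{ji}+e^{-K})\quad(\ell_i<\ell_j).
\]
The series has at most $L+1$ nonzero terms.

\begin{restatable}{clm}{lipschitzClaim}\label{clm:lipschitz}
In the exact setting, $v_j$, $s_j$ and $h_{ji}$ take values in $[-K,K]$ and are $(K^{3L+3}/\delta)$-Lipschitz functions of $x$.
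\end{restatable}

Both claims are proved in Section~\ref{apx:zonotope}.

\subsection{From Lipschitz functions to low degree}\label{sub:transfer}
Claim~\ref{clm:lipschitz} alone is not enough, because a Lipschitz function can separate the two classes of $\mathcal D$. What helps is that consistency can be checked by polynomial inequalities of small degree. The next theorem replaces the exact setting by one that passes the same checks and has the same mean under both classes. The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients.

\begin{restatable}[transfer]{thm}{transferThm}\label{thm:transfer}
Let $R\ge\ln d$ exceed a large absolute constant, let $\lambda\ge1$, and suppose that $\lambda R^{200}\le k^2/d$. Let $F=(F_j)$ be a list of at most $e^R$ functions from $[-1,1]^d$ to $[-R,R]$, each $\lambda$-Lipschitz. Let $\mathcal T$ be a set of at most $e^R$ polynomials $\Psi(x,p)$, of degree at most $R$ and weight at most $e^R$, such that
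\[
|\Psi(x,p)|\le1\qquad\text{whenever }x\in[-1,1]^d\text{ and }\|p-F(x)\|_\infty\le1/R .
\]
Then there is a list of functions $F^*$ such that, for every $k$-uniform distribution $\mu$,
\[
\E_\mu F_j^*=\E_UF_j,\qquad \E_\mu (F_j^*)^2\le\E_UF_j^2,\qquad
\Pr_{x\sim\mu}\big[\forall\Psi\in\mathcal T:\ |\Psi(x,F^*(x))|\le2\big]\ge1-e^{-R}.
\]
\end{restatable}

We obtain $F^*$ by averaging $F$ over rare sign flips and discarding the high-degree part. The theorem does not assert that $F^*$ is close to $F$ under $\mu$. Instead, the proof shows that discarding the high-degree part nearly commutes with multiplication under $\mu$. It appears in Section~\ref{apx:transfer}.

\section{Conclusion}
For polynomial-size networks of fixed depth, single-neuron certification costs a worst-case factor of $\tilde\Theta(d)$ in $\ell_\infty$ radius. Tighter single-neuron constraints and better training cannot change this exponent. Our lower bound becomes trivial at depths around $\log d/\log\log d$, it requires a bound on the weights, and it does not cover multi-neuron constraints, semidefinite relaxations, or branch and bound. We do not know whether any of these can match the $\sqrt d$ loss of randomized smoothing on every distribution.

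\begin{thebibliography}{99}
\small
\bibitem[Anderson et~al.(2020)]{anderson2020}
Anderson, R., Huchette, J., Ma, W., Tjandraatmadja, C., and Vielma, J.~P. Strong mixed-integer programming formulations for trained neural networks. \emph{Mathematical Programming}, 183, 2020.

\bibitem[arXiv:2612.35578(2026)]{formulations2026}
Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

\bibitem[Baader et~al.(2020)]{baader2020}
Baader, M., Mirman, M., and Vechev, M. Universal approximation with certified networks. In \emph{ICLR}, 2020.

\bibitem[Baader et~al.(2024)]{baader2024}
Baader, M., M\"uller, M.~N., Mao, Y., and Vechev, M. Expressivity of ReLU-networks under convex relaxations. In \emph{ICLR}, 2024.

\bibitem[Blum et~al.(2020)]{blum2020}
Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR}, 21, 2020.

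\bibitem[Braverman(2010)]{braverman2010}
Braverman, M. Polylogarithmic independence fools $AC^0$ circuits. \emph{Journal of the ACM}, 57(5), 2010.

\bibitem[Cavalar et~al.(2025)]{cavalar2025}
Cavalar, B., Fabris, T.~B., Mukhopadhyay, P., Srinivasan, S., and Yehudayoff, A. Negations are powerful even in small depth. arXiv:2512.19515, 2025.

\bibitem[Cohen et~al.(2019)]{cohen2019}
Cohen, J.~M., Rosenfeld, E., and Kolter, J.~Z. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.

\bibitem[Gowal et~al.(2018)]{gowal2018}
Gowal, S., et~al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.

\bibitem[Holmgren \& Wein(2021)]{holmgren2021}
Holmgren, J. and Wein, A.~S. Counterexamples to the low-degree conjecture. In \emph{ITCS}, 2021.

\bibitem[Ledoux(2001)]{ledoux2001}
Ledoux, M. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

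\bibitem[Levine \& Feizi(2021)]{levine2021}
Levine, A. and Feizi, S. Improved, deterministic smoothing for $L_1$ certified robustness. In \emph{ICML}, 2021.

\bibitem[Linial et~al.(1993)]{lmn1993}
Linial, N., Mansour, Y., and Nisan, N. Constant depth circuits, Fourier transform, and learnability. \emph{Journal of the ACM}, 40(3), 1993.

\bibitem[Mao et~al.(2026)]{mao2026}
Mao, Y., Zhang, Y., and Vechev, M. Expressiveness of multi-neuron convex relaxations in neural network certification. In \emph{ICLR}, 2026.

\bibitem[Mirman et~al.(2021)]{mirman2021}
Mirman, M., Baader, M., and Vechev, M. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.

\bibitem[O'Donnell(2014)]{odonnell2014}
O'Donnell, R. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Salman et~al.(2019)]{salman2019}
Salman, H., Yang, G., Zhang, H., Hsieh, C.-J., and Zhang, P. A convex relaxation barrier to tight robustness verification of neural networks. In \emph{NeurIPS}, 2019.

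\bibitem[Shamir(1979)]{shamir1979}
Shamir, A. How to share a secret. \emph{Communications of the ACM}, 22(11), 1979.

\bibitem[Singh et~al.(2018)]{singh2018}
Singh, G., Gehr, T., Mirman, M., P\"uschel, M., and Vechev, M. Fast and effective robustness certification. In \emph{NeurIPS}, 2018.

\bibitem[Tjandraatmadja et~al.(2020)]{tjandraatmadja2020}
Tjandraatmadja, C., Anderson, R., Huchette, J., Ma, W., Patel, K., and Vielma, J.~P. The convex relaxation barrier, revisited: Tightened single-neuron relaxations for neural network verification. In \emph{NeurIPS}, 2020.

\bibitem[Trefethen(2013)]{trefethen2013}
Trefethen, L.~N. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem[Wang et~al.(2022)]{wang2022}
Wang, Z., Albarghouthi, A., Prakriya, G., and Jha, S. Interval universal approximation for neural networks. In \emph{POPL}, 2022.

\bibitem[Wong \& Kolter(2018)]{wong2018}
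Wong, E. and Kolter, J.~Z. Provable defenses against adversarial examples via the convex outer adversarial polytope. In \emph{ICML}, 2018.

\bibitem[Zhang et~al.(2022)]{zhang2022}
Zhang, B., Jiang, D., He, D., and Wang, L. Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective. In \emph{NeurIPS}, 2022.

\bibitem[Zhang et~al.(2018)]{zhang2018}
Zhang, H., Weng, T.-W., Chen, P.-Y., Hsieh, C.-J., and Daniel, L. Efficient neural network robustness certification with general activation functions. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\newpage
\appendix
\section{Proofs}
The functions $\ramp(t)=1-(1-t_+)_+$ and $\clip(t)=2\ramp(\frac{t+1}2)-1$ clip to $[0,1]$ and $[-1,1]$, respectively. Each uses two hidden layers. IBP is exact on both, since they are compositions of monotone functions of one variable.

\subsection{Certification at a smaller radius}\label{apx:upper}
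\upperBound*
\begin{proof}
Let $\Delta=r/(6d)$. For $n=1,\dots,3d$, let $G_n=(2n\Delta+r\mathbb Z)\cap[-4,4]$ and
\[
\round_n(t)=\min G_n-r+r\sum_{u\in G_n}\ramp\big((t-u)/\Delta\big).
\]
Call the intervals $[u,u+\Delta]$, $u\in G_n$, the \emph{steps} of copy $n$. Outside these steps, $\round_n$ is locally constant, and $|\round_n(t)-t|\le r$ for $t\in[-2,2]$. The network $\sum_n\clip(f(\round_n(x)))$ has the stated depth and size.

Any two steps, from the same copy or from different ones, are at distance at least $\Delta$. For $\delta=r/(20d)$ we have $2\delta<\Delta$, so each interval $[x_i-\delta,x_i+\delta]$ meets at most one step. Hence at least $2d$ copies have no step that meets any of these intervals. In such a copy IBP assigns a single point to every ramp, and so it evaluates $f$ exactly at $\round_n(x)\in\B(x,r)$. If $f$ is robust at $(x,y)$, the copy outputs $y$. The intervals of the other copies lie in $[-1,1]$. The IBP lower bound on $y$ times the sum is therefore at least $2d-d\ge1$.
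\end{proof}

\subsection{The data}\label{apx:data}
\hardData*
\begin{proof}
We describe the distribution, then a robust decoder, and then its implementation.

\paragraph{Distribution.} Let $\nu$ be the largest integer with $\nu2^\nu\le d$. Put $q=2^\nu$ and $k=q/2$, so that $k\ge d/(8\log_2d)$. Represent $\F_q$ by $\nu$ bits, in a basis that contains $1$. Draw a uniform label $y$ and a uniform polynomial $\pi$ over $\F_q$ of degree at most $k$, subject to $\pi(0)=1$ if $y=1$ and $\pi(0)=0$ otherwise. Encode each \emph{share} $\pi(e)$, $e\ne0$, by $\nu$ signs. The remaining signs and all magnitudes are independent and uniform. Given $\pi(0)$, any $k$ shares are independent and uniform. So the distribution is $k$-uniform.

\paragraph{Decoder.} Let $r=1/(12\nu)$. A share is \emph{strong} if all of its magnitudes exceed $3r$. Shares are strong independently, each with probability at least $3/4$. By Hoeffding's inequality, at least $k+1$ of them are strong with probability $1-e^{-\Omega(q)}$. Fix such an $x$, a point $x'\in\B(x,r)$, and a threshold $t\in[r,2r]$.

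Let $S$ be the set of shares all of whose coordinates satisfy $|x'_i|>t$. Every strong share is in $S$, and every share in $S$ has the same signs in $x'$ as in $x$. The label can thus be read from
\begin{equation}\label{eq:lagrange}
\pi(0)=\sum_{e\in S}\pi(e)\prod_{e'\in S\setminus\{e\}}\frac{e'}{e'-e}.
\end{equation}

\paragraph{Network.} Let $\Delta=r/(6d)$, and make $3d$ copies of the decoder, with thresholds $t=r+2(n-1)\Delta$ for $n=1,\dots,3d$. A copy first computes $\ramp((\pm x_i'-t)/\Delta)$. The intervals $[t,t+\Delta]$ are disjoint, so in at least $2d$ copies all these values are exactly the bits $\mathbf 1[\pm x_i'>t]$.

Any Boolean function of one integer in a range of length $\mathrm{poly}(d)$ is computed by one ReLU layer of polynomial size, through linear interpolation. We use three such layers. The first computes $\mathbf 1[e\in S]$ by counting. For the second, observe that a discrete logarithm of the product in \eqref{eq:lagrange} is an integer linear function of the bits $\mathbf 1[e'\in S]$, with values below $q^2$. Pack this integer, the bits of share $e$, and $\mathbf 1[e\in S]$ into one integer below $2q^3$. The second layer computes from it the coefficient of the basis element $1$ in the $e$-th summand, or $0$ if $e\notin S$. The third layer computes the parity of these coefficients, which we map to $\{-1,1\}$.

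Finally, clip the output of each copy and add the results. The sum times $y$ is at least $2d-d\ge1$. The depth is $2+3+2=7$.
\end{proof}

\subsection{The zonotope}\label{apx:zonotope}
We first record that every setting that is consistent at $x$ satisfies
\begin{equation}\label{eq:magnitudes}
|\bar z_j|,\ W_j,\ w_j,\ \rho_j,\ g_j,\ |c_{ji}|\ \le\ M .
\end{equation}
Indeed, the inputs are bounded by $2$ on $\Xi_0$. Suppose that all values of the linear model are bounded by $B_{\ell-1}\ge2$ on $\Xi_{\ell-1}$, and let $B=2m^2B_{\ell-1}$. For $j$ in layer $\ell$ we have $|\bar z_j|+W_j\le B$, and so $w_j\le B$ by \eqref{eq:consistent}. Also
\[
\rho_j\le w_j+w_j|\sinh v_j|\le w_j+|\bar z_j|+\rho_j/(4K),
\]
so $\rho_j\le4B$ and $g_j\le B$. Thus $|a_j|\le7B$ on $\Xi_\ell$, and we may take $B_\ell=14m^2B_{\ell-1}$. Throughout, $4B\le16m^2(14m^2)^L\le M$. Finally, $c_{ji}$ is a sum of at most $(m+1)^L$ terms of magnitude at most $m^{L+1}$.

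\feasibleClaim*
\begin{proof}
By induction on $\ell$, we construct affine functions $a_j^\circ(\xi)$ such that, for every $\xi\in\Xi_\ell$,
\[
(a_j^\circ(\xi))_{\ell_j\le\ell}\in\cP_\ell
\qquad\text{and}\qquad
|a_j^\circ(\xi)-a_j(\xi)|\le125\,\epsilon_\ell\quad(\ell_j\le\ell).
\]
Here $a_j$ is the linear model. For inputs, take $a_i^\circ=a_i$. Now fix a hidden unit $j$ in layer $\ell$, and drop the subscript $j$. Let $z^\circ$ be its pre-activation computed from the earlier $a_i^\circ$, and let $W^\circ$ be half the length of the range of $z^\circ$ on $\Xi_{\ell-1}$. On that box,
\begin{equation}\label{eq:drift}
|z^\circ-z|\le125m^2\epsilon_{\ell-1}\le\epsilon_\ell/K^2,\qquad\text{and hence}\qquad W^\circ\ge W-\epsilon_\ell/K^2 .
\end{equation}

\paragraph{Values that the verifier must allow.} Let $\xi\in\Xi_\ell$, and let $\xi^*$ maximize $z^\circ$ on $\Xi_{\ell-1}$. The earlier coordinates of $\xi$ lie in $\theta\,\Xi_{\ell-1}$. For $t\in[0,\frac12]$, adding $\pm t\xi^*$ to them therefore gives two points of $\Xi_{\ell-1}$. Their images lie in $\cP_{\ell-1}$, and the midpoint of the images is the image of $\xi$. The average of the two ReLU values is
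\[
\tfrac12(z^\circ+tW^\circ)_++\tfrac12(z^\circ-tW^\circ)_+=\tfrac12z^\circ+\tfrac12\max(|z^\circ|,tW^\circ).
\]
So a value $a^\circ$ satisfies \eqref{eq:relax} whenever
\begin{equation}\label{eq:allowed}
a^\circ=z^\circ_+\qquad\text{or}\qquad z^\circ_+\le a^\circ\le z^\circ/2+W^\circ/4 .
\end{equation}

\paragraph{The line lies above the ReLU.} By \eqref{eq:consistent}, both $\theta W$ and $\epsilon_\ell/K^2$ are at most $16w/K^2$. So on $\Xi_\ell$, each $\zeta\in\{z,z^\circ\}$ satisfies
\begin{equation}\label{eq:position}
|\zeta/\rho-\tanh v|\le1/(2K).
\end{equation}
We claim that this implies
\begin{equation}\label{eq:above}
\zeta_+\le\alpha\zeta+g(5+\xi_j)\le\zeta_++6g .
\end{equation}
The upper bound follows from $\alpha\zeta\le\zeta_+$. For the lower bound, suppose $\zeta\ge0$. Then \eqref{eq:position} gives $v\ge-1/K$, so $4\alpha\ge4/(1+e)>1.07\ge\zeta/\rho$. Hence $\alpha\zeta+4g-\zeta=(1-\alpha)(4\alpha\rho-\zeta)\ge0$. If $\zeta\le0$, the symmetric argument gives $\alpha\zeta+4g=\alpha(\zeta+4(1-\alpha)\rho)\ge0$.

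\paragraph{Case 1: $|v|\ge1$.} By \eqref{eq:position}, $z^\circ$ has constant sign on $\Xi_\ell$. Take $a^\circ=z^\circ$ or $a^\circ=0$ accordingly. This satisfies \eqref{eq:allowed}. Since $\gamma\le e^{-K}$, we have $6g\le6Me^{-K}\le\epsilon_1$. By \eqref{eq:drift} and \eqref{eq:above}, $|a^\circ-a|\le2\epsilon_\ell$.

\paragraph{Case 2: $|v|<1$ and $W>K\epsilon_\ell$.} Take $a^\circ=\alpha z^\circ+g(5+\xi_j)$, so that $|a^\circ-a|\le\epsilon_\ell$. Here $\rho\le50W/K$ by \eqref{eq:consistent}, $W^\circ\ge W/2$ by \eqref{eq:drift}, and $|z^\circ|\le\rho$ by \eqref{eq:position}. Since $g\le\rho/4$, Inequality~\eqref{eq:above} gives
\[
z_+^\circ\le a^\circ\le z^\circ/2+2\rho\le z^\circ/2+W^\circ/4 .
\]

\paragraph{Case 3: $|v|<1$ and $W\le K\epsilon_\ell$.} Let $a^\circ$ be the chord of the ReLU over the range of $z^\circ$ on $\Xi_\ell$, evaluated at $z^\circ$. If $0$ is not interior to that range, this means $a^\circ=z^\circ_+$. Otherwise $|z^\circ|\le2\theta W^\circ$ on the range, and so $z^\circ_+\le a^\circ\le z^\circ/2+\theta W^\circ$. In both cases \eqref{eq:allowed} holds. By \eqref{eq:position} and \eqref{eq:above}, both $a^\circ$ and $a$ lie in $[0,2.5\rho]$. Since $\rho\le50\epsilon_\ell$, they differ by at most $125\epsilon_\ell$. This completes the induction.

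\paragraph{The output.} Suppose $y=1$; the other case is symmetric. Certification gives $z_o^\circ\ge1$ on $\Xi_L$. The estimate \eqref{eq:drift} also holds for the output unit, so $\bar z_o-W_o\ge\frac12$. By \eqref{eq:consistent}, $w_o\le16(\frac12+W_o)/K\le16\bar z_o/K$. Therefore
\[
K/16\le\bar z_o/w_o\le\sinh v_o+\cosh v_o/(4K)\le e^{v_o},
\]
and $\tanh v_o\ge1-512/K^2\ge1-1/K$.
\end{proof}

We next collect some identities. Regard $A$ and $c$ as strictly triangular matrices indexed by all units, and $\alpha$ as a diagonal matrix supported on hidden units. Then $c=(I-A\alpha)^{-1}A$. If primes denote a second input and setting, and $\Delta=\alpha'-\alpha$, subtracting the two linear models gives
\begin{equation}\label{eq:resolvent}
c'=c+c\Delta c+c\Delta c\Delta c+\cdots,
\end{equation}
\begin{equation}\label{eq:center}
\bar z_j'-\bar z_j=\sum_{i\text{ input}}c'_{ji}(x_i'-x_i)+\sum_{u\text{ hidden}}c'_{ju}\big(\Delta_u\bar z_u+5(g_u'-g_u)\big).
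\end{equation}
For a row vector $\phi$ supported on layers below $\ell$, let $\|\phi\|_{(\ell)}=\sum_i\theta^{\ell-1-\ell_i}|\phi_i|g_i$. Thus $W_j=\|c_{j\cdot}\|_{(\ell_j)}$. In the exact setting, every hidden unit has $\gamma_u|\bar z_u|\le g_u$ and $\gamma_uW_u\le Kg_u$. It follows that
\begin{equation}\label{eq:contract}
\big\|\phi\,\Gamma|c|\big\|_{(\ell)}\le\sum_u|\phi_u|\,\gamma_u\,\theta^{\ell-\ell_u}W_u\le K^{-2}\|\phi\|_{(\ell)} .
\end{equation}
Summing the geometric series gives
\begin{equation}\label{eq:majorant}
W_j\le\|H_{j\cdot}\|_{(\ell_j)}\le(1+2K^{-2})W_j .
\end{equation}

\lipschitzClaim*
\begin{proof}
The exact setting is consistent. By \eqref{eq:magnitudes}, we have $\epsilon_1\le w_j\le M$, $|\sinh v_j|\le M^{2L+3}$, and $H_{ji}\le(m+1)^LM^{L+1}\le M^{L+2}$. Since $e^K\ge M^{2L+4}$, all three functions take values in $[-K,K]$.

All quantities are locally Lipschitz in $x$. Move $x$ along a segment at unit $\ell_\infty$ speed, and let $\partial$ denote the derivative, which exists almost everywhere. Put $\lambda_\ell=K^{3\ell}/\delta$. We show by induction that $|\partial v_j|,|\partial s_j|\le\lambda_{\ell_j}$. Let $j$ be in layer $\ell$. For earlier hidden units, the induction hypothesis gives
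\[
|\partial\alpha_u|,\,|\partial\gamma_u|\le K\lambda_{\ell_u}\gamma_u,\qquad\qquad|\partial g_u|\le2K\lambda_{\ell_u}g_u .
\]
For inputs, $|\partial x_i|\le\lambda_0g_i$.

\paragraph{The center.} Since $\lambda_{\ell_i}=\lambda_{\ell-1}\theta^{\ell-1-\ell_i}$, Equation~\eqref{eq:center} gives
\[
|\partial\bar z_j|\le11K\sum_i\lambda_{\ell_i}|c_{ji}|g_i=11K\lambda_{\ell-1}W_j\le11K^2\lambda_{\ell-1}w_j .
\]

\paragraph{The width.} By \eqref{eq:resolvent}, $|\partial c_{ji}|\le K\lambda_{\ell-1}(|c|\Gamma|c|)_{ji}$. Together with \eqref{eq:contract} and the bound on $\partial g_u$, this gives $|\partial W_j|\le3K\lambda_{\ell-1}W_j$. Hence $|\partial s_j|\le3K\lambda_{\ell-1}$. Differentiating $\sinh v_j=\bar z_j/w_j$ now yields $|\partial v_j|\le(11K^2+3K)\lambda_{\ell-1}\le\lambda_\ell$.

\paragraph{The majorant.} The entry $H_{ji}$ is a sum of nonnegative products, one for each chain of at most $L$ hidden units between $i$ and $j$. Differentiating the factors $\gamma_u$ contributes at most $LK\lambda_LH_{ji}$ in total. Differentiating a factor $|c_{uu'}|$ contributes at most $K\lambda_L$ times the sum over chains with one more unit, inserted between $u'$ and $u$. Each chain arises in this way at most $L$ times. So $|\partial H_{ji}|\le2LK\lambda_LH_{ji}$, and $|\partial h_{ji}|\le\lambda_{L+1}$.
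\end{proof}

\subsection{The transfer theorem}\label{apx:transfer}
Norms and expectations refer to $U$ unless marked otherwise. Expand functions in the signs as $F=\sum_S\hat F_S(\tau)\prod_{i\in S}\sigma_i$. The \emph{degree} of $F$ is its degree in $\sigma$, and $F^{\le D}$, $F^{>D}$ are the corresponding truncations. For a function $\phi$, the operator $\phi(N)$ multiplies $\hat F_S$ by $\phi(|S|)$. In particular, $T_t=e^{-tN}$ averages over flipping each sign independently with probability $(1-e^{-t})/2\le t/2$.

Fix a $k$-uniform $\mu$, and write $F^\sharp=F^{\le k/2}$. A function of degree at most $k$ has the same mean under $\mu$ and $U$. Therefore
\begin{equation}\label{eq:sharp}
\E_\mu F^\sharp=\E F,\qquad\qquad\|F^\sharp\|_{L^2(\mu)}=\|F^\sharp\|_2\le\|F\|_2 .
\end{equation}
We say that $F$ is \emph{$(D,n)$-regular} if $|F|\le1$ and $\|F^{>D}\|_2\le2^{-n}$.

The first step is that smoothing barely changes a Lipschitz function. The proof bounds a Laplace transform by a differential inequality, in the style of Herbst's argument \citep{ledoux2001}. The exponent involves $\lambda$ rather than $\lambda^2$, which is what takes the lower bound below radius $d^{-1/2}$.

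\begin{clm}\label{clm:smooth}
If $F$ is $\lambda$-Lipschitz and $|F|\le R$, then $\Pr_U[|F-T_tF|\ge\eta]\le2\exp(-\eta^2/(4t\lambda R))$.
\end{clm}
\begin{proof}
Let $G$ be Lipschitz. Flipping sign $i$ changes $G$ by at most $\int_{-1}^1|\partial_iG|\,dx_i$, which has mean $2\E|\partial_iG|$. The operator $T_t$ is a product of $d$ one-coordinate operators, each an $L^1$ contraction. Telescoping gives $\E|G-T_tG|\le t\,\E\sum_i|\partial_iG|$.

Sign flips are isometries, so $\psi=F-T_tF$ is $2\lambda$-Lipschitz, and $\sum_i|\partial_i\psi|\le2\lambda$ almost everywhere. Since $T_t$ is self-adjoint, for $s\ge0$,
\[
\frac{d}{ds}\E e^{s\psi}=\E\big[F\cdot(I-T_t)e^{s\psi}\big]\le2t\lambda Rs\;\E e^{s\psi}.
\]
Hence $\E e^{s\psi}\le e^{t\lambda Rs^2}$. Apply Markov's inequality with $s=\eta/(2t\lambda R)$, and repeat for $-F$.
\end{proof}

The second step is that products of regular functions are regular.

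\begin{clm}\label{clm:product}
Let $C_0=2^{20}$. If $F$ and $G$ are $(D,n)$-regular and $C_0\le n\le D$, then $FG$ is $(C_0D,n/C_0)$-regular.
\end{clm}
\begin{proof}
Let $j=\lfloor n/8\rfloor$ and $q=j/(2^{16}eD)$. Leave each sign free with probability $q$, and fix the other signs and $\tau$ uniformly at random. A tilde denotes the restricted function, whose norms are taken over the free signs. For every function $J$ and integer $i$,
\begin{equation}\label{eq:restriction}
\E\|\tilde J^{>i}\|_2^2=\sum_S\Pr[\mathrm{Bin}(|S|,q)>i]\;\E_\tau\hat J_S^2 .
\end{equation}
So $\E\|\tilde F^{>j}\|_2^2\le4^{-n}+(eqD/j)^j\le2\cdot2^{-16j}$, and the same holds for $G$.

Let $P=\tilde F^{\le j}$ and $Q=\tilde G^{\le j}$. Hypercontractivity states that $\|P\|_6\le5^{j/2}\|P\|_2$ for polynomials of degree at most $j$ \citep[Theorem~9.21]{odonnell2014}. By H\"older's inequality,
\[
\|P(\tilde G-Q)\|_2^2\le\|P\|_6^2\,\|\tilde G-Q\|_6\,\|\tilde G-Q\|_2\le2\cdot16^j\,\|\tilde G-Q\|_2 .
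\]
Now $\tilde F\tilde G-PQ=(\tilde F-P)\tilde G+P(\tilde G-Q)$, and $PQ$ has degree at most $2j$. Thus
\[
\E\|(\tilde F\tilde G)^{>2j}\|_2^2\le4\cdot2^{-16j}+4\sqrt2\cdot16^j\,2^{-8j}\le6\cdot2^{-4j}.
\]
If $|S|>C_0D$, then $q|S|\ge2j+1$. The median of a binomial variable is at least the floor of its mean, so $\Pr[\mathrm{Bin}(|S|,q)>2j]\ge\frac12$. By \eqref{eq:restriction}, $\|(FG)^{>C_0D}\|_2\le4\cdot2^{-2j}\le2^{-n/C_0}$.
\end{proof}

The third step is that $F\mapsto F^\sharp$ nearly preserves products under $\mu$. The difficulty is that truncations are not bounded pointwise. The following estimate serves as a substitute.

\begin{clm}\label{clm:multiplier}
Let $1\le D\le d$ and $\varrho\ge2\sqrt{dD}$. Let $\phi$ be entire, with $|\phi|\le B$ at all complex points within distance $\varrho$ of $[0,d]$. If $|G|\le1$ and $P$ has degree at most $D$, then $\|P\cdot\phi(N)G\|_2\le2B\|P\|_2$.
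\end{clm}
\begin{proof}
It suffices to prove this for each fixed $\tau$. Consider matrices with rows indexed by all $S\subseteq[d]$ and columns indexed by the sets $T$ with $|T|\le D$. The matrix $Y_{S,T}=\hat G_{S\triangle T}$ represents multiplication by $G$, so its operator norm is at most $1$. Multiplication by $\phi(N)G$ has the matrix $\phi(|S\triangle T|)Y_{S,T}$. Write
\[
|S\triangle T|=|S|+E_{S,T},\qquad\qquad E_{S,T}=\sum_{i=1}^d(-1)^{\mathbf 1[i\in S]}\,\mathbf 1[i\in T].
\]
Let $\circ$ be the entrywise product, and let $\Pi_i$ keep the coordinates $T$ that contain $i$. For any matrix $Z$ and vector $p$,
\[
\|(E\circ Z)p\|\le\|Z\|\sum_i\|\Pi_ip\|\le\|Z\|\Big(d\sum_i\|\Pi_ip\|^2\Big)^{1/2}\le\sqrt{dD}\,\|Z\|\,\|p\| .
\]
Expand $\phi(|S|+E_{S,T})$ in a Taylor series around $|S|$. The $j$-th coefficient depends only on the row, and it is at most $B\varrho^{-j}$ in magnitude by Cauchy's estimate. The operator norm is therefore at most $\sum_jB\varrho^{-j}(dD)^{j/2}\le2B$.
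\end{proof}

\begin{clm}\label{clm:multiplicative}
Let $n$ be an integer with $2^n\ge d$, let $D\ge1$, and suppose $k\ge2^9n\sqrt{dD}$. If $F$ and $G$ are $(D,2n)$-regular, then $\E_\mu|(FG)^\sharp-F^\sharp G^\sharp|\le16\cdot2^{-n}$.
\end{clm}
\begin{proof}
Let $k_0=k/8$ and $\varrho=k_0/(32n)$, so that $\varrho\ge2\sqrt{dD}\ge2D$. Define
\[
\chi(z)=\exp\big(-(z/k_0)^n\big),\qquad\beta(z)=1-(1-e^{-z/\varrho})^n,\qquad\phi=(1-\chi)\beta .
\]

\paragraph{The multiplier $\phi$ is small.} Let $z$ be within distance $\varrho$ of $[0,d]$. If $|z|\le k_0/8$, then $|1-\chi|\le2\cdot8^{-n}$ and $|\beta|\le(1+e)^n\le4^n$. If $|z|>k_0/8=4n\varrho$, then $\mathrm{Re}\,z\ge3n\varrho$ and $|\arg z|\le\pi/(8n)$. In that case $|\chi|\le1$ and $|\beta|\le2^ne^{-3n}\le2^{-n}$. In both cases $|\phi(z)|\le2\cdot2^{-n}$.

\paragraph{Approximating polynomials.} Let
\[
P=F^{\le D},\qquad G'=\beta(N)G,\qquad Q=(\chi(N)G')^{\le k/4}.
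\]
The operator $\beta(N)$ is a combination of the averaging operators $T_{i/\varrho}$, with absolute coefficients summing to less than $2^n$. So $|G'|\le2^n$. Moreover, $\|G-G'\|_2\le(D/\varrho)^n+4^{-n}\le2\cdot2^{-n}$.

Next, $G'-Q=\phi(N)G+(\chi(N)G')^{>k/4}$. The last term has norm at most $e^{-2^n}$. We have $|P|\le2^{d/2}$, and $2^{d/2}e^{-2^n}\le2^{-n}$. Applying Claim~\ref{clm:multiplier} to $P$ and to the constant $1$ gives
\[
\|P(G'-Q)\|_2\le5\cdot2^{-n},\qquad\qquad\|G'-Q\|_2\le5\cdot2^{-n}.
\]
Since $FG-PQ=F(G-G')+(F-P)G'+P(G'-Q)$, we conclude that
\[
\|F-P\|_2\le2^{-n},\qquad\|G-Q\|_2\le7\cdot2^{-n},\qquad\|FG-PQ\|_2\le8\cdot2^{-n}.
\]

\paragraph{Passing to $\mu$.} The functions $P$, $Q$ and $PQ$ have degree at most $k/2$. Hence
\[
(FG)^\sharp-F^\sharp G^\sharp=(FG-PQ)^\sharp+P\,(Q-G)^\sharp+(P-F)^\sharp\,G^\sharp .
\]
The claim follows from \eqref{eq:sharp} and the Cauchy--Schwarz inequality under $\mu$.
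\end{proof}

\transferThm*
\begin{proof}
Let $t=1/(\lambda R^8)$ and $F_j^*=(T_tF_j)^\sharp$. This does not depend on $\mu$, and the two moment statements follow from \eqref{eq:sharp}.

Let $X$ be the list of the functions $x_i$ and $T_tF_j/R$. It has at most $2e^R$ members, and $x_i^\sharp=x_i$. For $\Psi\in\mathcal T$, write $(\Psi(x,T_tF)/2)^{\lceil2R\rceil}$ as a polynomial $\psi(X)$. It has degree at most $3R^2$ and weight at most $e^{R^3}$. Our goal is to show that $|\psi(X^\sharp)|\le1$ with high probability under $\mu$.

\paragraph{The function $\psi(X)^\sharp$ is small.} By Claim~\ref{clm:smooth}, $\|F-T_tF\|_\infty\le1/R$ at all points outside a set of $U$-measure $2e^{R-R^5/4}$. Outside that set $|\psi(X)|\le4^{-R}$, and everywhere $|\psi(X)|\le e^{R^3}$. So $\|\psi(X)\|_2^2\le2\cdot16^{-R}$. By \eqref{eq:sharp} and Markov's inequality, $|\psi(X)^\sharp|\le\frac12$ holds for all $\Psi\in\mathcal T$, except with $\mu$-probability $8e^R16^{-R}$.

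\paragraph{Monomials are regular.} Every member of $X$ is $(\lambda R^{108},R^{100})$-regular. A monomial $Y$ in $X$ of degree at most $3R^2$ is computed by a balanced tree of products with $h=\lceil\log_2(3R^2)\rceil$ levels, and $C_0^h\le R^{50}$. By Claim~\ref{clm:product}, $Y$ is $(\lambda R^{158},R^{50})$-regular. Since $k^2/d\ge\lambda R^{200}$, Claim~\ref{clm:multiplicative} applies to any two such monomials, with $D=\lambda R^{158}$ and $n=\lceil R^6\rceil$.

\paragraph{Truncation commutes with $\psi$.} Consider the event that, for all members $X_i$ and all such monomials $Y$,
\[
|X_i^\sharp|\le e^{2R}\qquad\text{and}\qquad|(YX_i)^\sharp-Y^\sharp X_i^\sharp|\le2^{-n/2}.
\]
There are at most $e^{R^4}$ pairs $(Y,X_i)$. By Markov's inequality, the event fails with $\mu$-probability at most $2e^{-3R}+16e^{R^4}2^{-n/2}$. On the event, induction on the degree shows that $Y^\sharp$ is within $3R^2e^{6R^3}2^{-n/2}$ of the same monomial evaluated at $X^\sharp$. Summing over the monomials of $\psi$ gives $|\psi(X)^\sharp-\psi(X^\sharp)|\le\frac12$.

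The failure probabilities add up to at most $e^{-R}$. Outside them, $|\psi(X^\sharp)|\le1$, which means $|\Psi(x,F^*(x))|\le2$.
\end{proof}

\subsection{The lower bound}\label{apx:main}
\mainBound*
\begin{proof}
By increasing $C$, we may assume that $d$ is large. Let $F(x)$ list the values $v_j,s_j,h_{ji}$ of the exact setting at $x$, together with one more entry $\omega=\tanh v_o$. Put $R=K^{3L+6}$ and $\lambda=K^{3L+3}/\delta$. Since $K=O(L^2\log m)$, the assumption on $\delta$ gives $\lambda R^{200}\le k^2/d$. By Claim~\ref{clm:lipschitz}, $F$ meets the requirements of Theorem~\ref{thm:transfer}.

\paragraph{Tests.} Regard $p=(v,s,h,\omega)$ as independent variables. Compute $w,\rho,g,c,\bar z,W$ from $x$, $v$ and $s$ as in Section~\ref{sub:zonotope}. For a vector $\phi$ indexed by the units before layer $\ell_j$, put
\[
\Lambda_j(\phi)=\frac1{w_j}\Big(\epsilon_{\ell_j}+\frac1K\sum_i\theta^{\ell_j-1-\ell_i}\phi_i\,g_i\Big).
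\]
We use the following tests, for all non-input $j$ and all $i$ with $\ell_i<\ell_j$:
\begin{align}
|\bar z_j/\rho_j-\tanh v_j|&\le\tfrac1{12K}, & |\omega-\tanh v_o|&\le\tfrac1K, \label{eq:testA}\\
\big|\Lambda_j\big((e^{h_{ji}})_i\big)-1\big|&\le\tfrac16, & \big|\Lambda_j\big((c_{ji}^2e^{-h_{ji}})_i\big)-1\big|&\le\tfrac16, \label{eq:testB}\\
|c_{ji}e^{-h_{ji}}|&\le2 . \label{eq:testC}
\end{align}
We also test that every coordinate of $p$ has magnitude at most $2K$.

\paragraph{The tests hold near $F(x)$.} First let $p=F(x)$. The left sides in \eqref{eq:testA} vanish, and $|c_{ji}|\le e^{h_{ji}}$. We have $\sum_ie^{-K}g_i\le mMe^{-K}\le\epsilon_1$. With \eqref{eq:majorant}, this shows that the first left side in \eqref{eq:testB} is $O(1/K)$. So is the second, because $\Lambda_j(|c_{j\cdot}|)=1$ and
\[
2|c_{ji}|-e^{h_{ji}}\le c_{ji}^2e^{-h_{ji}}\le e^{h_{ji}} .
\]

Now keep $x$ fixed and change each coordinate of $p$ by at most $\eta=1/R$. Primes denote the new values. Then $|\alpha_u'-\alpha_u|\le2K\eta\gamma_u$, and each of $g,w,\rho,e^h$ changes by a factor within $1\pm2K\eta$. By \eqref{eq:resolvent}, $|c'_{ji}-c_{ji}|\le2K\eta H_{ji}$. So the left sides in \eqref{eq:testB} and \eqref{eq:testC} change by $O(K\eta)$. By \eqref{eq:center} and \eqref{eq:majorant},
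\[
|\bar z_j'-\bar z_j|\le24K\eta\sum_uH_{ju}g_u\le24K\eta\,\theta^{-L}\cdot2Kw_j=48K^{-4}w_j .
\]
So the left sides in \eqref{eq:testA} are $O(K^{-4})$. All tests therefore hold whenever $\|p-F(x)\|_\infty\le1/R$.

\paragraph{The tests are nearly polynomial.} Divide each test by its right side, and expand $c$ and $\bar z$ over paths. The expression inside the absolute value becomes a sum of $e^{O(K)}$ products, with coefficients of magnitude at most $e^{O(K)}$. A product contains at most one coordinate $x_i$, and $O(L)$ factors that each depend on one coordinate of $p$. The possible factors are the identity, $e^{\pm z}$, $\tanh z$, $1/\cosh z$, $\alpha(z)=1/(1+e^{-Kz})$, and $\alpha(z)(1-\alpha(z))\cosh z$. All are holomorphic and bounded by $e^{5K}$ within distance $1/K$ of $[-4K,4K]$.

Bernstein's theorem states that a function that is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$ has a polynomial approximation of degree $n$ with error at most $2B\varrho^{-n}/(\varrho-1)$ on $[-1,1]$ \citep[Theorem~8.2]{trefethen2013}. After rescaling we can take $\varrho=1+\Omega(K^{-2})$. So each factor is within $e^{-K^3}$, on $[-4K,4K]$, of a polynomial of degree $O(K^5)$. A polynomial of degree $n$ that is bounded by $B$ on $[-1,1]$ has weight at most $2(n+1)3^nB$, by its Chebyshev expansion.

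Substitute these approximations and use $L\le K$. Each normalized test is then within $0.1$, whenever $\|p\|_\infty\le4K$, of a polynomial of degree $O(K^6)$ and weight $e^{O(K^6)}$. Let $\mathcal T$ consist of these polynomials divided by $1.1$, together with the coordinates of $p$ divided by $2K$. Since $R\ge K^9$, Theorem~\ref{thm:transfer} applies.

\paragraph{The new setting is consistent.} Let $F^*=(v^*,s^*,h^*,\omega^*)$ be given by the theorem, and let $\mu_y$ be the distribution of $x$ given the label $y$. With $\mu_y$-probability at least $1-e^{-R}$, the vector $p=F^*(x)$ has $\|p\|_\infty\le4K$ and satisfies \eqref{eq:testA}--\eqref{eq:testC} with the right sides tripled. Call such an $x$ \emph{good}.

At a good point, $|c_{ji}|\le6e^{h_{ji}}$, and consequently $|c_{ji}|\ge\frac16c_{ji}^2e^{-h_{ji}}$. The tripled tests \eqref{eq:testB} then give $\frac1{12}\le\Lambda_j(|c_{j\cdot}|)\le9$, which implies the first condition in \eqref{eq:consistent}. The second condition is the tripled first test in \eqref{eq:testA}. So $(v^*(x),s^*(x))$ is consistent at $x$, and $|\omega^*-\tanh v_o^*|\le3/K$.

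\paragraph{Accuracy.} Let $p_y$ be the probability under $\mu_y$ that the network is certified at $(x,y)$. Every good point has $y\omega^*\ge-1-3/K$. By Claim~\ref{clm:feasible}, every good certified point has $y\omega^*\ge1-4/K$. Since $\E_{\mu_y}(\omega^*)^2\le1$, the points that are not good contribute at most $e^{-R/2}$ to the mean of $|\omega^*|$. Therefore
\[
y\,\E_U\omega=\E_{\mu_y}[y\omega^*]\ge2p_y-1-O(1/K).
\]
Adding the inequalities for $y=1$ and $y=-1$ gives $\frac12(p_1+p_{-1})\le\frac12+O(1/K)$. The theorem follows because $K\ge\ln d$.
\end{proof}

\summaryCor*
\begin{proof}
Part (i) combines Theorems~\ref{thm:upper} and~\ref{thm:data}. Part (ii) follows from Theorem~\ref{thm:main}, since $d/k^2=O(\log^2d/d)$ and $m\ge d$.

For part (iii) we use the theorem of \citet{cohen2019}. It states that if a binary classifier predicts $y$ with probability at least $p>\frac12$ under $\mathcal N(x,\varsigma^2I)$, then its smoothed version predicts $y$ at all points within $\ell_2$ distance less than $\varsigma\Phi^{-1}(p)$ of $x$, where $\Phi$ is the standard normal distribution function. Let $r=1/(12\log_2d)$ and $\varsigma=r/\sqrt{2\ln(20d)}$. The noise has $\ell_\infty$ norm at most $r$ with probability at least $0.9$. So we may take $p=0.9$ at every point where the network is robust. Since $\Phi^{-1}(0.9)>1$, the certified $\ell_\infty$ radius is at least $\varsigma/\sqrt d$.
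\end{proof}

\end{document}
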